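\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\given}{\,\vert\,}
\newcommand{\ylo}{\underline{y}}
\newcommand{\yhi}{\overline{y}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Price of Thresholds and the Price of Decoupling in Multi-Location Inventory Control with I.I.D.\ Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many inventories share a volume discount, how much is lost by controlling each one separately, and how much by insisting on a threshold rule? John, Shah, Preiss, Alizadeh, and Marden bounded the loss of decoupled $(s,S)$ policies by the number of locations $M$ times a measure of the nonlinearity of the ordering cost. We examine how far this bound can be improved for long-run average cost, convex holding/backlog costs, and bounded demands that are independent across locations and i.i.d.\ over time. Our contributions are: (i) problems with a concave ordering cost, of nonlinearity $\Theta(M^{1/3})$, on which every decoupled $(s,S)$ policy costs $\Omega(M^{1/3})$ times the optimum, even if its thresholds vary with time; and (ii) a proof that general periodic decoupled policies come within an absolute constant factor of the optimum whenever the ordering cost is nondecreasing and its price per unit is nonincreasing. This constant depends neither on $M$ nor on the nonlinearity. It is large, and the policy is designed centrally by a procedure that we do not claim is efficient. Together, the results show that under economies of scale the price of thresholds is unbounded while the price of decoupling is bounded.
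\end{abstract}

\section{Introduction}
The rooms of a cold store share compressors, and the outlets of a retailer share trucks. In both systems it is cheaper to serve several locations at once, yet each location is usually run by a rule that reads only its own state. Such a rule is simple in two different senses. It is \emph{decoupled}, since it ignores the other locations, and it is a \emph{threshold} rule, since it acts exactly when the local state falls below a setpoint. An operator who is unhappy with its performance needs to know which of the two restrictions to lift.

John et al.~\cite{john} posed the comparison with optimal control as an inventory problem in which $M$ locations pay a nonlinear cost $c$ on their total order. If $c$ lies between two affine costs, with fixed charges $K_l\le K_h$ and slopes $l\le h$, they show that a decoupled $(s,S)$ policy is within a factor
\begin{equation}\label{eq:john}
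M\max\{K_h/K_l,\;h/l\}
\end{equation}
of optimal. They ask for a lower bound that increases with $M$. For costs between $lz$ and $hz$ they obtain the tight factor $h/l$ for base-stock policies. The example behind that result grants its discount at only two isolated order sizes, so it does not address ordinary economies of scale.

Threshold rules have a strong record at a single location. The $(s,S)$ policies are optimal for affine costs \cite{scarf}, and a generalized form is optimal for concave costs under conditions on the demand \cite{porteus}. For several locations with constant demand rates, power-of-two timetables are nearly optimal under submodular setup costs \cite{fz}; see \cite{lpz} for recent guarantees with time-varying deterministic demand. With random demand, periodic policies are established heuristics \cite{atkins,vis}, and large instances have been treated numerically \cite{ata}. We know of no earlier guarantee for decoupled control under random demand that is uniform in both $M$ and a concave $c$.

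This work separates the two kinds of simplicity. Throughout, we consider long-run average cost, convex holding/backlog costs, and bounded demands that are independent across locations and i.i.d.\ over time. We prove the following.

(i) Theorem~\ref{thm:lower} gives problems with concave $c$ on which every decoupled $(s,S)$ policy loses a factor $\Omega(M^{1/3})$. The bound also covers time-varying thresholds and the generalized policies of \cite{porteus}. In these problems $K_h/K_l=\Theta(M^{1/3})$, so the nonlinearity factor in \eqref{eq:john} is needed even for concave costs.

(ii) Theorem~\ref{thm:upper} shows that this loss is not caused by decoupling. If $c(z)$ is nondecreasing and $c(z)/z$ is nonincreasing, then periodic decoupled policies come within an absolute constant factor of optimal. For this class of policies and costs, both factors of \eqref{eq:john} disappear.

(iii) Corollary~\ref{cor:affine} removes the factor $M$ from \eqref{eq:john} for every affine-bounded cost, at the expense of a constant and of allowing general decoupled policies.

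The proof of Theorem~\ref{thm:upper} borrows several ideas. Fixing shared resources from a random sample is in the spirit of boosted sampling \cite{boosted}. We charge holding costs by the marginal accounting of Levi et al.~\cite{levi}. That a short description carries little information about most of many independent inputs is familiar from parallel repetition \cite{raz}. Our additions are a causal coupling that respects all order sizes at once (Lemma~\ref{lem:couple}) and the use of two samples, each described relative to the other (Lemmas~\ref{lem:entropy} and~\ref{lem:pending}).

\section{Multi-Location Inventory Problem}
We use the model of \cite{john} with time-invariant demand distributions. In period $k$ the inventory $x_k\in\R^M$ is raised by an order $u_k\ge0$ to the \emph{position} $y_k=x_k+u_k$. A demand $w_k$ then leaves $x_{k+1}=y_k-w_k$. Superscripts index locations. The $w_k^i$ are nonnegative, bounded, and mutually independent, and $w^i_k$ has a distribution function $F_i$ that does not depend on $k$.

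Each holding/backlog cost $r^i:\R\to\R_{\ge0}$ is convex and radially unbounded, and hence so is $G^i(y)=\E\, r^i(y-w_k^i)$. The ordering cost $c\ge0$ is locally bounded and lower semicontinuous. We write $\mathcal P^M$ for the set of such problems. The cost $J_\pi(x_0\given P)$ of a policy $\pi$ is
\[
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E\Big[c\Big(\sum_i u_k^i\Big)+\sum_i G^i(y_k^i)\Big],
\]
and $J_*(x_0\given P)$ is its infimum over all nonanticipative policies.

\begin{defn}
The cost $c$ has \emph{economies of scale} if $c(0)=0$, $c$ is nondecreasing, and $c(z)/z$ is nonincreasing for $z>0$.
\end{defn}
\noindent This includes every nonnegative concave $c$ with $c(0)=0$, with or without a fixed charge. Such a cost is subadditive, and
\begin{equation}\label{eq:tangent}
c(z)\le c(z')+z\,c(z')/z'\qquad(z\ge0,\ z'>0).
\end{equation}
As in \cite{john}, $c$ is \emph{affine-bounded} if $K_l\one(z)+lz\le c(z)\le K_h\one(z)+hz$ with $K_l,l>0$, where $\one(z)$ indicates $z>0$.

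\begin{defn}
A policy is \emph{periodic decoupled} if $u_k^i=\mu_k^i(x_k^i)$ for deterministic maps $\mu_k^i$ that are periodic in $k$. We denote this class by $\Pi_{\rm D}^M$.
\end{defn}

\begin{defn}
A policy is a \emph{reorder-point policy} if there are numbers $s_k^i$ such that $u_k^i=0$ when $x_k^i\ge s_k^i$, and $y_k^i\ge s_k^i$ otherwise. We denote this class by $\Pi_{\rm R}^M$.
\end{defn}
\noindent The class $\Pi_{\rm R}^M$ contains the decoupled base-stock, $(s,S)$, and generalized $(s,S)$ policies with arbitrary time-varying parameters. It even allows the sizes of the orders to be coordinated.

\subsection{Motivating Example}\label{sec:example}
Let $M\ge64$, $R=\lfloor M^{1/3}\rfloor$, $\gamma=1/M$, and $\eta=\gamma/R$. In each period, the demand at each location is a \emph{drift} $\eta$ plus, with probability $1/M$, a \emph{lump} of size one. The costs are
\begin{align*}
c(z)&=\one(z)+\min\{z,R\}+z/R,\\
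r^i(x)&=M^3\dist(x+\eta,[-1,1+\gamma]).
\end{align*}
Call this problem $P_M$. The cost $c$ is concave, and it is affine-bounded with $l=h=1/R$, $K_l=1$, and $K_h=R+1$. The function $G^i$ vanishes on $[0,1+\gamma]$, and
\begin{equation}\label{eq:wall}
G^i(y)\ge M^2\dist(y,[0,1+\gamma]).
\end{equation}

A good policy replaces drift often and lumps rarely. Put $\theta_k=\gamma-\eta\,(k\bmod R)$. Each location orders up to $1+\theta_k$ if $R^2$ divides $k$ or $x_k^i\ge1/2$, and up to $\theta_k$ otherwise. This policy lies in $\Pi_{\rm D}^M$, and from $x_0=0$ it incurs no holding/backlog cost.

The term $z/R$ costs $(1+1/R)/R$ per period. By subadditivity, we may bound the rest of $c$ separately on three kinds of orders:
\begin{itemize}
\item Drift is replaced every $R$ periods, in total amount $M\gamma=1$, at cost $2$.
\item Lumps are replaced every $R^2$ periods, at cost at most $R+1$.
\item A location makes an emergency purchase, at cost $2$, only after a lump that is not its first since the last multiple of $R^2$. This has probability at most $R^2/M^2$ per location and period.
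\end{itemize}
Each of these four contributions is at most $2/R$ per period, so
\begin{equation}\label{eq:good}
J_*(0\given P_M)\le\inf_{\pi\in\Pi_{\rm D}^M}J_\pi(0\given P_M)\le 8/R .
\end{equation}
This policy tops up a nearly full location without refilling a nearly empty one. A reorder point cannot do this.

\section{Policy Comparison}
We first bound reorder-point policies from below, and then turn to general decoupled policies.

\subsection{Base-Stock and $(s,S)$ Policies}
\begin{theorem}[Price of thresholds]\label{thm:lower}
For $M\ge64$, every $\pi\in\Pi_{\rm R}^M$ satisfies $J_\pi(0\given P_M)\ge1/320$. Consequently,
\[
J_\pi(0\given P_M)\ge\frac{\lfloor M^{1/3}\rfloor}{2560}\,J_*(0\given P_M).
\]
\end{theorem}

Theorem~\ref{thm:lower} gives a lower bound that increases with $M$, for identical locations and a concave cost. We stress that the cost function changes with $M$. The theorem does not assert growth when $K_h/K_l$ and $h/l$ are held fixed. The proof rests on a dilemma: high reorder points cause lumps to be replaced in small, expensive batches, while low ones let the drift turn the next lump into an emergency.

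\begin{proof}
Let $\Lambda=8R$ and fix $k\ge2\Lambda$. Define three events:
\begin{itemize}
\item $A_k$: the orders in periods $(k-2\Lambda,k]$ total at least $R/4$;
\item $B_k$: $y_t^i\notin[-\gamma,1+2\gamma]$ for some $i$ and some period $t\in[k-2\Lambda,k+1]$;
\item $C_k$: an order is placed in period $k+1$.
\end{itemize}
We claim that
\begin{equation}\label{eq:three}
\Prob(A_k\cup B_k\cup C_k)\ge1/5 .
\end{equation}
Call location $i$ \emph{guarded} if $s_t^i>1/2$ for some $t\in(k-\Lambda,k]$. This property is deterministic.

Suppose at least $M/2$ locations are guarded. Let $X$ count those that see a lump in periods $[k-2\Lambda,k-\Lambda)$. Outside $B_k$, each of them falls to at most $2\gamma$ and later rises above $1/2$, so it orders at least $1/4$ in $(k-2\Lambda,k]$. Thus $X\ge R$ implies $A_k\cup B_k$. The variable $X$ is binomial with mean at least $\frac M2\cdot\frac{\Lambda}{2M}=2R\ge8$. Chebyshev's inequality gives $\Prob(X\ge R)\ge1/2$.

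Suppose instead that at least $M/2$ locations are unguarded. Outside $A_k\cup B_k$, all but at most $R\le M/4$ of them order less than $1/4$ in $(k-\Lambda,k]$. If such a location orders at all in this interval, it does so from below $1/2$, and so $y_k^i<3/4$. If it does not, then $y_k^i\le1+2\gamma-\Lambda\eta=1-6\gamma$.

Hence the event $D$ that at least $M/4$ locations have $y^i_k\le1-\gamma$ contains the complement of $A_k\cup B_k$. Given $D$, one of these locations sees a lump in period $k$ with probability at least $1-e^{-1/4}>1/5$. It then has $x^i_{k+1}<-\gamma$, which forces $B_k\cup C_k$. This proves \eqref{eq:three}.

Let $Z_t$ be the total order in period $t$. Using \eqref{eq:wall} for $B_k$, we have
\begin{align*}
\Prob(A_k)&\le\frac4R\sum_{t=k-2\Lambda+1}^{k}\E\min\{Z_t,R\},\\
\Prob(B_k)&\le\frac1M\sum_{t=k-2\Lambda}^{k+1}\sum_i\E\, G^i(y_t^i),
\end{align*}
and $\Prob(C_k)=\E\,\one(Z_{k+1})$. Averaged over $k$, these three bounds weight three separate parts of the cost by $64$, by $(16R+2)/M\le2$, and by $1$. Therefore $1/5\le64J_\pi(0\given P_M)$. The second assertion follows from \eqref{eq:good}.
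\end{proof}

\subsection{General Decoupled Policies}
On $P_M$, a decoupled policy outperforms every reorder-point policy by a factor of order $M^{1/3}$. The next result shows that, under economies of scale, no example separates decoupled from coupled policies in this way.

\begin{theorem}[Price of decoupling]\label{thm:upper}
For every $M$, every $x_0\in\R^M$, and every $P\in\mathcal P^M$ whose ordering cost has economies of scale,
\[
\inf_{\pi\in\Pi_{\rm D}^M}J_\pi(x_0\given P)\le10^5\,J_*(x_0\given P).
\]
\end{theorem}

We have not tried to optimize the constant. What matters is that it does not depend on the number of locations, the number or depth of the price breaks, the demand distributions, or the functions $r^i$. The locations need a common clock and a joint design, but they exchange no information while operating. The proof occupies Section~\ref{sec:proof}.

\begin{cor}[Affine-bounded costs]\label{cor:affine}
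If $P\in\mathcal P^M$ has an affine-bounded ordering cost, then for every $x_0$,
\[
\inf_{\pi\in\Pi_{\rm D}^M}J_\pi(x_0\given P)\le10^5\max\Big\{\frac{K_h}{K_l},\frac hl\Big\}J_*(x_0\given P).
\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:upper} to $c_l(z)=K_l\one(z)+lz$, and use $c_l\le c\le\max\{K_h/K_l,h/l\}\,c_l$.
\end{proof}

\section{Timetable Policy}\label{sec:proof}
We now prove Theorem~\ref{thm:upper}. We sample two runs of a nearly optimal coupled policy and publish their order times as a timetable. Each location privately simulates the whole coupled system, steering the simulation so that its simulated demand covers its actual demand. Steering sometimes moves the simulated orders away from the timetable, and the location must then order alone. The expected number of such failures, summed over all locations, is bounded by an entropy that does not involve $M$.

Two normalizations will be convenient. First, a location with zero demand is handled optimally by at most one order, and deleting its orders cannot increase $c$. We discard such locations. Second, by translating inventories and subtracting constants, we assume $\min G^i=G^i(0)=0$. This lowers the cost of all policies by the same nonnegative amount, so it suffices to treat this case. We abbreviate $J_*(x_0\given P)$ to $J_*$, and we write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

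\subsection{Reference Process}
The following process runs a nearly optimal policy at double speed. We call its time units \emph{steps}, to distinguish them from periods. Here $F_i^{-1}$ denotes the quantile function.

\begin{lemma}\label{lem:reference}
For each $\varepsilon>0$ there are $B\ge\max_i|x_0^i|$ and a stationary process with $Y_t\in[-B,B]^M$ and
\[
Y_{t+1}=Y_t-W_t+U_{t+1},\qquad U_{t+1}\ge0,
\]
having the following properties. Let $\F_t$ be its history up to $Y_t$, and let $Z_t=\sum_iU_t^i$.
\begin{enumerate}
\item $W_t$ is independent of $\F_t$ and is distributed as the sum of two independent demand vectors.
\item $\F_{t+1}$ includes variables $\omega_t^1,\dots,\omega_t^M$, uniform on $[0,1]$ and independent of each other and of $\F_t$, such that $W_t^i\ge F_i^{-1}(\sqrt{\omega_t^i})$.
\item $\E\, c(Z_t)+\sum_i\E\, G^i(Y_t^i)\le2J_*+\varepsilon$.
\end{enumerate}
\end{lemma}
\noindent The proof is in Appendix~A.

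Fix a large integer $n$ and put $N=2^n$. A \emph{path} is a realization of this process on steps $0,\dots,2N$. We classify its orders by size. Let $z_0=0$, and let $z_n=\bar z$ be a fixed positive upper bound on $Z_t$. For $0<j<n$, let $z_j$ be the least $z\ge0$ with $\Prob(Z_t>z)\le2^{-j}$. Put
\[
\kappa_j=c(z_j),\qquad m_j=\kappa_j/z_j,
\]
with $m_j=\infty$ if $z_j=0$ and the convention $\infty\cdot0=0$. The prices $m_j$ are nonincreasing in $j$.

The \emph{level} $\ell_t$ of step $t$ is the least $j$ with $Z_t\le z_j$, so that $\Prob(\ell_t>j)\le2^{-j}$. Level zero means that there is no order. Since $\Prob(Z_t\ge z_j)\ge2^{-j}$ for $j<n$,
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{j=1}^n2^{-j}\kappa_j\le2\,\E\, c(Z_t)+c(\bar z)/N .
\end{equation}
Since $m_{\ell_t}Z_t\le c(Z_t)$, the shares $p^i=\E[m_{\ell_t}U_t^i]$ satisfy
\begin{equation}\label{eq:shares}
\sum\nolimits_ip^i\le\E\, c(Z_t).
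\end{equation}

Each location has its own time scale. Fix $i$ and drop the superscript. Let $D_q$ be a sum of $q$ independent demands, and define
\[
\ylo=-\E Y_t^-,\qquad\yhi=\E Y_t^+,\qquad\delta=\yhi-\ylo .
\]
Let $T$ be the least power of two with $\Prob(D_{2T}>5\delta)>1/2$, and put $\lambda=\log_2T+3$. These quantities do not depend on $n$. We take $n$ larger than every location's $\lambda$.

\begin{lemma}\label{lem:scale}
We have $z_\lambda>0$ and $m_\lambda\delta\le8Tp$. Moreover, within $T$ consecutive periods, the largest number of disjoint intervals that each carry demand exceeding $\delta$ has mean at most $9$.
\end{lemma}
\begin{proof}
Consider the first $T$ steps of a path. Their demand exceeds $5\delta$ with probability above $1/2$. By Markov's inequality, $Y_0^++Y_T^->4\delta$ has probability at most $1/4$. A level above $\lambda$ occurs with probability at most $T2^{-\lambda}=1/8$. So with probability above $1/8$, the location orders more than $\delta$, all at levels at most $\lambda$. This proves the first two claims.

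The last claim is trivial if $T=1$. Otherwise $\Prob(D_T>5\delta)\le1/2$, so five such intervals exist with probability at most $1/2$. Restarting as soon as five are complete shows that $5q$ exist with probability at most $2^{-q}$. The mean is thus at most $4+5=9$.
\end{proof}

\subsection{Timetable and Summaries}
Draw two independent \emph{reference paths}. Throughout, $a\in\{1,2\}$ labels one of them and $b$ labels the other. The timetable for periods $1,\dots,N$ consists of the following \emph{slots}:
\begin{itemize}
\item for each order of level $\ell\ge1$ at a step $g\ge1$ of either reference path, a slot of level $\ell$ in period $\lceil g/2\rceil$;
\item for each distinct value $T$ among the locations, a slot of level $\log_2T+3$ at every multiple of $T$.
\end{itemize}
Slots are an accounting device. Every purchase will either be assigned to a slot or be declared \emph{private}. By subadditivity and \eqref{eq:tangent}, the ordering cost is at most a fee $\kappa_\ell$ for each slot of level $\ell$, plus $m_\ell$ for each unit assigned to it, plus $c(q)$ for each private purchase of size $q$. The expected fees total at most
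\begin{equation}\label{eq:fees}
4N\sum\nolimits_\ell2^{1-\ell}\kappa_\ell+8N\Gamma=16N\Gamma .
\end{equation}

Exact order times carry too much entropy for our purposes, so we record them only as precisely as the other reference path requires. Let $d_j^b(t)$ be the distance from $t$ to the nearest step in $\{1,\dots,2N\}$ at which reference path $b$ has level above $j$, or $\infty$ if there is none. It is nondecreasing in $j$ and $1$-Lipschitz in $t$.

Call a dyadic interval $I\subset\{1,\dots,2N\}$ \emph{admissible} if $|I|=1$, or if $|I|\le2^j$ and $d_j^b\ge4|I|$ on $I$. The maximal admissible intervals form a Whitney-type partition, whose parts we call the \emph{$j$-cells for $a$}. Distinct steps $t,g$ in one such cell satisfy
\begin{equation}\label{eq:cell}
4|t-g|<d_j^b(g).
\end{equation}
For any path, let $\Theta_j^a$ list the number of its orders of each level $\ell>j$ in each of these cells. Its \emph{summary} is $\Sigma_j^a=(\Theta_j^a,\dots,\Theta_{n-1}^a)$. Thus $\Sigma_{j+1}^a$ is a function of $\Sigma_j^a$, and $\Sigma_n^a$ is trivial. Entropy $H$ and mutual information $I$ are measured in nats.

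\begin{lemma}\label{lem:entropy}
The summary of reference path $a$ satisfies $H(\Sigma_j^a\given\text{reference path }b)\le72N2^{-j}$.
\end{lemma}
\noindent The proof is in Appendix~B.

\subsection{Local Simulation}
The next lemma, proved in Appendix~C, lets a location insert its actual demand into a simulated path while rarely changing the summaries.

\begin{lemma}\label{lem:couple}
Let $\omega$ be uniform on $[0,1]$ and jointly distributed with a finite-valued $\Sigma_0$. Let each $\Sigma_{j+1}$ be a function of $\Sigma_j$. There is a randomized map $(\xi,\Sigma_0)\mapsto(\omega',\Sigma_0')$ with the following property. If $\xi$ is uniform and independent of $\Sigma_0$, then $(\omega',\Sigma_0')$ has the law of $(\omega,\Sigma_0)$, $\omega'\ge\xi^2$ almost surely, and for every $j$,
\[
\Prob(\Sigma_j'\ne\Sigma_j)\le4I(\omega;\Sigma_j).
\]
\end{lemma}

Location $i$ divides the $N$ periods into \emph{cycles} of length $T$. Fix a cycle, and shift indices so that it runs from period $0$ to period $T$, corresponding to steps $0$ to $2T$. The location keeps two \emph{plans}. Each plan is a complete path of the $M$-location system, and at the start of the cycle plan $a$ equals reference path $a$.

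The plans are updated using independent uniform inputs $\xi_0,\dots,\xi_{2T-1}$. Update $t$ does the following for each $a$:
\begin{enumerate}
\item Hold fixed reference path $b$ and the $\F_t$-history of plan $a$, and consider the conditional law of $(\omega_t^i,\Sigma_0^a)$ for a path with that history.
\item Apply the map of Lemma~\ref{lem:couple} for this law to $\xi_t$ and the current summary of plan $a$.
\item Redraw plan $a$ from the law of a path with that history whose $(\omega_t^i,\Sigma_0^a)$ equals the output.
\end{enumerate}
By induction, after every update, plan $a$ has the law of a path and is independent of reference path $b$. Its history up to step $t$ never changes once $t$ updates have been made. We write $\hat Y_t^a$ and $\hat W_t^a$ for the final values of its $i$th coordinates, and $Y_t^a$ for the $i$th position of reference path $a$. Lemma~\ref{lem:reference} gives $\hat W_t^a\ge F_i^{-1}(\xi_t)$.

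The \emph{mode} $\iota_t$ is the least $j$ such that none of the first $t$ updates changed $\Sigma_j^1$ of plan 1 or $\Sigma_j^2$ of plan 2. It starts at zero and is nondecreasing. The following estimate is what makes the final bound independent of $M$.

\begin{lemma}\label{lem:mode}
For each $j$, the sum of $\Prob(\iota_{2T}>j)$ over all locations and all their cycles is at most $576N2^{-j}$.
\end{lemma}
\begin{proof}
Condition all information quantities on reference path $b$. By Lemma~\ref{lem:couple}, the update of location $i$ at step $t$ changes $\Sigma_j^a$ with probability at most $4I(\omega_t^i;\Sigma_j^a\given\F_t)$. The $\omega_t^i$ are independent given $\F_t$, so the chain rule \cite{cover} gives
\begin{align*}
\sum\nolimits_iI(\omega_t^i;\Sigma_j^a\given\F_t)&\le I(\omega_t;\Sigma_j^a\given\F_t)\\
&\le H(\Sigma_j^a\given\F_t)-H(\Sigma_j^a\given\F_{t+1}).
\end{align*}
Each of the $2N$ steps belongs to exactly one cycle of each location. Sum over steps and over $a$, and apply Lemma~\ref{lem:entropy}.
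\end{proof}

It remains to connect steps with periods. With $d_j=\max\{d_j^1,d_j^2\}$, define
\[
\phi_j(k)=2k+\min\{\lfloor d_j(2k)/2\rfloor,\;T-k\}.
\]
This is nondecreasing in $j$. It is strictly increasing in $k$, because the minimum changes by at most one when $k$ does. Let $\tau_0=0$, and for $1\le k\le T$ let $\tau_k$ be the first $t$ with $t\ge\phi_{\iota_t}(k)$. Put $j_k=\iota_{\tau_k}$. The two monotonicity properties give
\[
\tau_k=\phi_{j_k}(k)\quad(k\ge1),\qquad\tau_0<\dots<\tau_T=2T.
\]

The location completes $\tau_k$ updates before ordering in period $k$. After observing $w_k$, it draws $\xi_{\tau_k}$ from the uniform law conditioned on $F_i^{-1}(\xi_{\tau_k})=w_k$. It draws all other inputs afresh. Whether $t$ is one of the $\tau_k$ is known before update $t$, so every input is uniform and independent of everything before it, as required. The procedure is nonanticipative, and
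\begin{equation}\label{eq:cover}
\hat W_{\tau_k}^a\ge w_k\qquad(0\le k<T).
\end{equation}

\subsection{Ordering Rule}
An order of plan $a$ at a step $t\ge1$ is \emph{issued} in the first period $k$ with $\tau_k\ge t$. It is then \emph{pending} until a period $k$, possibly the same one, in which one of the following occurs:
\begin{itemize}
\item the timetable has a slot of its level, in which case it is \emph{released publicly};
\item failing that, its level is at most $j_k$, in which case it is \emph{released privately}.
\end{itemize}

\begin{lemma}\label{lem:pending}
After the releases of any period $1\le k\le T$, at least one plan has no pending order.
\end{lemma}
\begin{proof}
Let $j=j_k$, and choose $a$ with $d_j^a(2k)\ge d_j^b(2k)$. Suppose plan $a$ has a pending order at a step $t\le\tau_k$. Its level $\ell$ exceeds $j$. Say it is the $\nu$th order of level $\ell$ in the plan.

Since $\Theta_j^a$ has not changed, reference path $a$ has its $\nu$th order of level $\ell$ at a step $g$ in the same $j$-cell as $t$. The plan and the reference path agree up to step $0$, so $g\ge1$. Also $d_j^b(2k)\le d_j^a(2k)\le|g-2k|$, whence
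\begin{equation}\label{eq:near}
d_j^b(g)\le2|g-2k|.
\end{equation}

If $g>2k$, then $t\le\phi_j(k)\le2k+(g-2k)/2$. So $t\neq g$ and $4(g-t)\ge2(g-2k)\ge d_j^b(g)$, contradicting \eqref{eq:cell}.

If $g\le2k$, put $k'=\lceil g/2\rceil\le k$ and $j'=j_{k'}\le j$. Let $t'$ be the step of the $\nu$th order of level $\ell$ in plan $a$, as the plan stood after $\tau_{k'}$ updates. It lies in the same $j'$-cell as $g$. We claim that $t'\le\tau_{k'}$.

This is clear if $t'\le g$. Otherwise, \eqref{eq:cell} and \eqref{eq:near} give
\[
4(t'-g)<d_{j'}^b(g)\le d_j^b(g)\le2(2T-g).
\]
The outer inequality yields $t'<T+g/2\le T+k'$. The first inequality, together with $2k'-g\in\{0,1\}$, yields
\[
t'\le g+\lfloor d_{j'}^b(g)/2\rfloor\le2k'+\lfloor d_{j'}(2k')/2\rfloor .
\]
Hence $t'\le\phi_{j'}(k')=\tau_{k'}$, as claimed.

The history up to step $\tau_{k'}$ is final, so $t'=t$. The order was therefore issued by period $k'$, which has a slot of level $\ell$. It cannot still be pending.
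\end{proof}

Let $e_k$ and $f_k$ be the total amounts for location $i$ that are released publicly and privately in period $k$, over both plans. For each plan, subtract its pending amount for location $i$ from $\hat Y_{\tau_k}^a$. The \emph{target} $L_k$ is the larger of the two results. In particular, $L_0=\max_aY_0^a$. Lemma~\ref{lem:pending} and \eqref{eq:cover} give
\begin{gather}
\min\nolimits_a\hat Y_{\tau_k}^a\le L_k\le\max\nolimits_a\hat Y_{\tau_k}^a,\label{eq:sandwich}\\
L_k\le L_{k-1}-w_{k-1}+e_k+f_k .\label{eq:target}
\end{gather}
In period $1\le k\le T$, the location acts as follows.
\begin{itemize}
\item[R1.] Buy $\min\{e_k,(\max\{L_k,\yhi\}-x_k)^+\}$, assigning to each slot at most the amount released on it. Call the resulting position $\tilde y_k$.
\item[R2.] If $\tilde y_k<\min\{L_k,\ylo\}$, order privately up to $\min\{L_k+z_{j_k},\yhi\}$. Call the resulting position $y_k$, whether or not an order was placed.
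\item[R3.] If $k=T$, order up to $\max_aY_{2T}^a$ on the slot of level $\lambda$. The resulting position is $y_0$ for the next cycle.
\end{itemize}
The first cycle starts at $y_0=B$. Thus every cycle has $y_0\ge L_0$, and $y_k\ge\min\{L_k,\ylo\}$ always holds. By \eqref{eq:sandwich}, all positions lie in $[-B,B]$.

\subsection{Performance}
\begin{lemma}\label{lem:order}
In one cycle, the expected cost of location $i$'s private purchases and of the units it assigns to slots is at most
\[
36Tp+20\sum\nolimits_{j\ge1}\kappa_j\Prob(\iota_{2T}\ge j).
\]
\end{lemma}
\begin{proof}
Define the deficits $\tilde\Delta_k=L_k-\tilde y_k$ and $\Delta_k=L_k-y_k$. If R1 buys all of $e_k$, then \eqref{eq:target} gives
\begin{equation}\label{eq:deficit}
\tilde\Delta_k\le\Delta_{k-1}+f_k.
\end{equation}
Otherwise $\tilde y_k\ge\max\{L_k,\yhi\}$. In both cases $\tilde\Delta_k^+\le\Delta_{k-1}^++f_k$.

Since $\Delta_0\le0$, the partial sums of the nonnegative numbers $\tilde\Delta_k^+-\Delta_k^+$ are bounded by those of $f_k$. In particular, no private purchase precedes the first positive $f_k$, and from that period on $z_{j_k}>0$. As $m_{j_k}$ is nonincreasing, summation by parts gives
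\[
\sum\nolimits_km_{j_k}(\tilde\Delta_k^+-\Delta_k^+)\le Q:=\sum\nolimits_km_{j_k}f_k .
\]
A private purchase in mode $j$ has size at most $\tilde\Delta_k^+-\Delta_k^++z_j$. By \eqref{eq:tangent}, it costs at most $2\kappa_j+m_j(\tilde\Delta_k^+-\Delta_k^+)$.

To count these purchases, take two consecutive ones in the same mode $j$, in periods $k<k'$. There are two cases.
\begin{enumerate}
\item The position reaches $\yhi$ in some period of $[k,k')$. Then $w_k+\dots+w_{k'-1}>\delta$, because $\tilde y_{k'}<\ylo$.
\item It does not. Then $\Delta_k=-z_j$, and \eqref{eq:deficit} holds throughout $(k,k']$. Since $\tilde\Delta_{k'}>0$, we get $\kappa_j\le m_j(f_{k+1}+\dots+f_{k'})$.
\end{enumerate}
Let $\mathcal N_j$ count the pairs of the first kind in mode $j$. The private purchases then cost at most $3Q$, plus $2\kappa_j(1+\mathcal N_j)$ for each mode $j\ge1$ that occurs among the $j_k$. The first period in mode $j$ is identified before its demand is drawn. Lemma~\ref{lem:scale} therefore bounds the mean of the latter term by $20\kappa_j\Prob(\iota_{2T}\ge j)$.

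An order of level $\ell$ that is released privately in period $k$ has $m_{j_k}\le m_\ell$. So $3Q$ plus the cost of the units bought in R1 is at most three times the total value of the location's orders in the two plans, each priced at its own level. This bound has mean $3\cdot2\cdot2Tp=12Tp$.

Finally, by \eqref{eq:sandwich} and $\tau_T=2T$, rule R3 buys at most
\[
|\ylo|+\sum\nolimits_a\big[(Y_{2T}^a)^++(\hat Y_{2T}^a)^-\big].
\]
This has mean at most $3\delta$. By Lemma~\ref{lem:scale}, its expected cost is at most $24Tp$.
\end{proof}

\begin{lemma}\label{lem:hold}
The expected holding/backlog cost of location $i$ over the $N$ periods is at most $19N\,\E\, G(Y_t)$ plus a constant that does not depend on $n$.
\end{lemma}
\begin{proof}
Write $G=G_++G_-$, where $G_+(y)=G(y^+)$ and $G_-(y)=G(-y^-)$. Jensen's inequality gives $G_+(\yhi)\le\E G_+(Y_t)$ and $G_-(\ylo)\le\E G_-(Y_t)$.

Since $y_k\ge\min\{L_k,\ylo\}$ and the $\tau_k$ are distinct, \eqref{eq:sandwich} implies
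\[
\sum_{k<T}G_-(y_k)\le TG_-(\ylo)+\sum_a\sum_{t<2T}G_-(\hat Y_t^a)
\]
in each cycle. The right side has mean at most $5T\,\E G_-(Y_t)$.

For $G_+$, we use an upper envelope $v$ that starts at $B$. It follows
\[
v_k=\max\{v_{k-1}-w_{k-1},\hat Y_{\tau_k}^1,\hat Y_{\tau_k}^2\},
\]
and at the end of each cycle it is raised, if necessary, to $\max_aY_{2T}^a$. By induction, $y_k\le\max\{v_k,\yhi\}$.

Following the marginal accounting of \cite{levi}, set
\[
\Phi(y)=\sum\nolimits_{q\ge0}\E G_+(y-D_q).
\]
This is finite, because the demand is not identically zero. It is nonnegative and nondecreasing, and $\Phi(y)-\E\Phi(y-w_k)=G_+(y)$. Telescoping shows that the expected sum of $G_+(v_k)$ is at most $\Phi(B)$ plus the expected total increase in $\Phi(v)$ caused by raising $v$.

Along a path, let $\Psi_t=\Phi(Y_{t+1})-\Phi(Y_t-W_t)\ge0$. Stationarity gives
\[
\E\Psi_t=\E\Phi(Y_t)-\E\Phi(Y_t-W_t)\le2\,\E G_+(Y_t).
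\]
By \eqref{eq:cover}, the increase in period $k$ is at most the sum of $\Psi_t$ over both plans and over $\tau_{k-1}\le t<\tau_k$. These increases contribute at most $8T\,\E G_+(Y_t)$ per cycle.

Just before the final raise of a cycle, $v\ge Y_0^a-D$ for both $a$, where $D$ is the cycle's actual demand. That raise therefore increases $\Phi(v)$ by at most
\[
\sum\nolimits_a\Big([\Phi(Y_{2T}^a)-\Phi(Y_0^a)]^++\Phi(Y_0^a)-\Phi(Y_0^a-D)\Big).
\]
The bracket is at most the sum of $2T$ terms $\Psi_t$ of reference path $a$. Since $D$ is independent of $Y_0^a$, the remaining difference has mean at most $T\,\E G_+(Y_t)$. The final raise thus contributes at most $10T\,\E G_+(Y_t)$. Adding $TG_+(\yhi)$ gives $19T\,\E G_+(Y_t)$ per cycle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Add the fees \eqref{eq:fees} and the bounds of Lemmas~\ref{lem:order} and~\ref{lem:hold}, over all locations and cycles. Lemma~\ref{lem:mode} bounds the total of the second terms in Lemma~\ref{lem:order} by $20\cdot2\cdot576\,N\Gamma=23040N\Gamma$. Using \eqref{eq:shares}, the expected cost per period is at most
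\[
23056\,\Gamma+36\,\E\, c(Z_t)+19\sum\nolimits_i\E\, G^i(Y_t^i)+O(1/N).
\]
By \eqref{eq:Gamma} and Lemma~\ref{lem:reference}, this is at most $5\cdot10^4(2J_*+\varepsilon)+O(1/N)$. The implied constant depends on the problem and on $\varepsilon$, but not on $n$.

Fix two reference paths for which the conditional expected cost is at most its mean. Each location now uses only its own demands and private randomness, so the locations evolve independently. As in \cite{derman}, replace each location's rule in period $k$ by the conditional law of $u_k^i$ given $x_k^i$. By induction, this preserves the law of each pair $(x_k^i,u_k^i)$. It also preserves independence across locations, and hence the expected cost.

Write the new rules as functions of $x_k^i$ and independent random seeds. Fix seeds for which the cost is at most its mean and the positions stay in $[-B,B]$ almost surely. Now repeat these deterministic rules every $N$ periods, ordering up to $B$ at every multiple of $N$. The cost of that order is bounded independently of $n$. The resulting policy lies in $\Pi_{\rm D}^M$ and costs at most $10^5J_*+5\cdot10^4\varepsilon+O(1/N)$. Let $n\to\infty$, and then let $\varepsilon\to0$.
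\end{proof}

\section{Conclusion}
We compared two kinds of simplicity for long-run inventory control with independent locations, i.i.d.\ demand, and economies of scale. Reorder-point policies can lose a factor of order $M^{1/3}$, whereas general decoupled policies with a common clock lose at most a constant. We do not know whether the exponent $1/3$ is the largest possible, and our constant is presumably far from the best one. Our construction also starts from a nearly optimal coupled policy. Finding a comparably good decoupled policy efficiently remains open.

\appendix
\subsection{Proof of Lemma~\ref{lem:reference}}
We use the standard occupation-measure argument \cite{hll}. Take a policy of cost at most $J_*+\varepsilon/4$. Consider the law of $(y_k,w_k,y_{k+1})$ when $k$ is uniform on a long initial interval. These laws are tight, because the $G^i$ are radially unbounded and the demands are bounded.

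In any weak limit $(y,w,y')$, the vectors $y$ and $y'$ have the same law, $w$ is a demand vector independent of $y$, and $u=y'-y+w\ge0$. Lower semicontinuity gives
\[
\E\, c\Big(\sum\nolimits_iu^i\Big)+\sum\nolimits_i\E\, G^i(y^i)\le J_*+\varepsilon/4 .
\]
Clip the coordinates of $y$ and $y'$ to $[-B,B]$. This preserves the three properties above and does not increase $G^i$. The new order is at most $u+w$, and it equals $u$ when nothing is clipped. By subadditivity and dominated convergence, the cost is at most $J_*+\varepsilon/2$ for large $B$.

The conditional law of $y'$ given $(y,w)$ now defines a stationary chain. Generate its demands by applying $F_i^{-1}$ to independent uniform variables. Merge each two consecutive periods into one step, adding their demands and adding the two orders that follow those demands. Subadditivity gives the third property of the lemma. For the second, let $\omega_t^i$ be the square of the larger of location $i$'s two uniform variables in step $t$. \hfill$\square$

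\subsection{Proof of Lemma~\ref{lem:entropy}}
Condition on reference path $b$, which fixes the cells and is independent of reference path $a$. The geometric law maximizes entropy on the nonnegative integers for a given mean. Hence a count with mean at most $\mu\le1$ has entropy at most
\[
\log(1+\mu)+\mu\log(1+1/\mu)\le\mu\log(2e/\mu).
\]
For the number of orders of level $\ell>j$ in a cell $I$, we may take $\mu=|I|2^{1-\ell}\le1$. Its entropy is then at most
\[
|I|\,2^{1-\ell}\big(1+(\ell-j)+\log_2(2^j/|I|)\big).
\]
Let $I_t$ be the cell containing $t$. Summing over levels and cells, the conditional entropy of $\Theta_j^a$ is at most
\[
2^{1-j}\sum\nolimits_{t=1}^{2N}\big(3+\E\log_2(2^j/|I_t|)\big).
\]
Let $1\le\rho\le j$. If $|I_t|<2^\rho$, then the dyadic interval of length $2^\rho$ containing $t$ is not admissible. In that case reference path $b$ has level above $j$ at one of at most $9\cdot2^\rho$ specified steps. Therefore
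\[
\E\log_2(2^j/|I_t|)\le\sum\nolimits_{\rho=1}^j\min\{1,9\cdot2^{\rho-j}\}\le6 .
\]
So $\Theta_j^a$ has conditional entropy at most $36N2^{-j}$. Summing over the components of $\Sigma_j^a$ completes the proof. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:couple}}
For measures $\alpha,\beta$ on the range of $\Sigma_0$, write
\[
[\alpha-\beta]_j=\sum\nolimits_\sigma\big(\alpha\{\Sigma_j=\sigma\}-\beta\{\Sigma_j=\sigma\}\big)^+ .
\]
Their \emph{greedy matching} pairs as much mass as possible with equal $\Sigma_0$, then as much of the remainder as possible with equal $\Sigma_1$, and so on, and finally pairs mass without restriction. Splitting mass proportionally at each stage makes this measurable in $(\alpha,\beta)$. If $\alpha$ has the smaller total mass, it is fully matched. For every $j$, the mass paired across different values of $\Sigma_j$ is then exactly $[\alpha-\beta]_j$.

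Let $\mathsf p$ be the law of $\Sigma_0$, and let $\mathsf q_\omega$ be its conditional law given $\omega$. We must couple the source $d\xi\,\mathsf p$ with the target $d\omega\,\mathsf q_\omega$. Define
\[
\psi(\xi)=\begin{cases}\xi/2,&\xi\le1/2,\\(3\xi-1)/2,&\xi>1/2.\end{cases}
\]
This is an increasing bijection of $[0,1]$ with $\psi(\xi)\ge\xi^2$. For each $\xi$, match $\mathsf p$ greedily with $\psi'(\xi)\mathsf q_{\psi(\xi)}$, and set $\omega'=\psi(\xi)$ on the matched mass. The total mass paired across different values of $\Sigma_j$ is
\[
\epsilon_j=\int_0^{1/2}[\tfrac12\mathsf q_{\psi(\xi)}-\mathsf p]_j\,d\xi+\int_{1/2}^1[\mathsf p-\tfrac32\mathsf q_{\psi(\xi)}]_j\,d\xi .
\]
For $x\ge0$, we have $(\sqrt x-1)^2\le x\log x-x+1$. Completing squares also gives
\[
(\tfrac12x-1)^+\le(\sqrt x-1)^2,\qquad(1-\tfrac32x)^+\le3(\sqrt x-1)^2 .
\]
Take $x$ to be the likelihood ratio of $\Sigma_j$ under $\mathsf q_{\psi(\xi)}$ and $\mathsf p$. Each integrand is then at most $2\psi'(\xi)$ times the relative entropy of these two laws of $\Sigma_j$. Changing variables yields $\epsilon_j\le2I(\omega;\Sigma_j)$.

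All unmatched source mass has $\xi\le1/2$, and all unmatched target mass has $\omega\ge1/4$. Any coupling of the two remainders therefore satisfies $\omega'\ge\xi^2$. Let $\alpha$ and $\beta$ be the source and target marginals, on the range of $\Sigma_0$, of the mass already matched. They have equal total mass, and $[\beta-\alpha]_j\le\epsilon_j$.

The remainders have marginals $\mathsf p-\alpha$ and $\mathsf p-\beta$. Match these greedily, and draw $\xi$ and $\omega'$ from their conditional laws in the remainders. This pairs a further mass of at most $\epsilon_j$ across different values of $\Sigma_j$. Hence $\Prob(\Sigma_j'\ne\Sigma_j)\le2\epsilon_j\le4I(\omega;\Sigma_j)$. Disintegrating the coupling with respect to $(\xi,\Sigma_0)$ gives the required map. \hfill$\square$

\end{document}
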